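\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\a{\alpha}
\def\g{\gamma}
\def\e{\varepsilon}
\def\K{\mathcal K}
\def\F{\mathcal F}
\def\qed{\hfill$\Box$\medskip}

\title{Sharp entropy conditions for the equicontinuity of controlled stochastic flows on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controlled Stratonovich equation on a compact manifold, we ask how large a countable class of controls may be if continuity in the initial point is to hold with the supremum over the controls inside the expectation. The It\^o coefficients are Lipschitz and the noise fields are $C^{1,\g}$. For $\g>1/2$, a deterministic class has this property for all systems if and only if its Gaussian width is finite. For $0<\g\le 1/2$, the critical exponent of the metric entropy is $2\g/(1-\g)$; the borderline case is left open. For $C^1$ fields, an entropy bound $H(\log(1/r))$ of regular growth suffices if and only if $\int^\infty R\,dR/H(R)=\infty$. The counterexamples live on the circle and the two-torus.

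\medskip\noindent\textit{Keywords:} Controlled stochastic flow; Riemannian manifold; Metric entropy; Pathwise control.
\end{abstract}

\section{Introduction}

Peng [9] established the dynamic programming principle for costs given by backward SDEs. Zhu [13] carried it over to compact Riemannian manifolds, for a state equation in which the control multiplies each vector field. Gao and L\"u [5] recently treated general controlled fields with an integral cost, without the parallelism assumed in Zhu's uniqueness theorem. This theory rests on a mean square estimate for the dependence on the initial point, proved for one control at a time.

At two places [13] asserts more. In (2.5) there, for continuity in $x$, and in the proof of Proposition 2.6 there, for continuity in time, the supremum over all controls is moved inside the expectation. Those arguments only need the supremum outside, and the stronger assertions are false. Indeed, Brownian motion has infinite variation, so the integrals $\int_0^\delta v\,dW$ of rational step functions $|v|\le1$ are almost surely dense in $\mathbb R$. This is the degeneracy of pathwise control observed by Diehl, Friz and Gassiat [4]. For which classes of controls, then, are the stronger assertions true?

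\medskip
Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration, and let $U\subset\mathbb R^{d+1}$ be compact. A \emph{control} is a progressively measurable $U$-valued process $v=(v_0,\dots,v_d)$. On a compact connected Riemannian manifold $M$ without boundary, with distance $d(\cdot,\cdot)$, consider the system
$$
dX_s=v_0(s)V_0(X_s)\,ds+\sum_{\a=1}^dV_\a(X_s)\circ v_\a(s)\,dW^\a_s,\qquad X_0=x.\eqno(1.1)
$$
As in [13], this means that for every smooth $\varphi$
$$
d\varphi(X)=\Big(v_0V_0\varphi+\frac12\sum_\a v_\a^2V_\a V_\a\varphi\Big)(X)\,ds+\sum_\a v_\a V_\a\varphi(X)\,dW^\a .
$$
For $0\le\g\le1$ we use the following assumption, where $C^{1,0}=C^1$.

\medskip
(A$_\g$) $V_0$ is Lipschitz. For $\a\ge1$, $V_\a$ is $C^{1,\g}$ and $\nabla_{V_\a}V_\a$ is Lipschitz.

\medskip\noindent
The It\^o coefficients are then Lipschitz in charts. So (1.1) has a unique solution $X^{x,v}_s$, which we take continuous in $(s,x)$ [7], and the mean square estimate (2.3) of [13] holds.

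A \emph{class} is a nonempty countable set $\K$ of controls. We call it \emph{stable} for the system if
$$
\lim_{r\downarrow0}E\Big[\sup_{v\in\K}\ \sup_{d(x,x')\le r}\ \sup_{s\le T}d^2(X^{x,v}_s,X^{x',v}_s)\Big]=0.\eqno(1.2)
$$
Equivalently, the maps $x\mapsto X_s^{x,v}$ are almost surely equicontinuous. This holds in particular if
$$
\mathcal L=\sup_{v\in\K}\ \sup_{x\ne x'}\ \sup_{s\le T}\Big|\log\frac{d(X^{x,v}_s,X^{x',v}_s)}{d(x,x')}\Big|
$$
is almost surely finite.

Write $\|\cdot\|_\tau$ for the norm of $L^2(0,\tau)$, and $\|\cdot\|=\|\cdot\|_T$. The distance between two controls is $\operatorname{ess\,sup}_\omega\|v-v'\|$. Let $N(r)$ be the least number of closed balls of radius $r$, centred in $\K$, which cover $\K$. The \emph{Gaussian width} of a class of deterministic controls is $w=w_T$, where
$$
w_\delta=E\sup_{v\in\K}\Big|\sum_{\a=1}^d\int_0^\delta v_\a\,dW^\a\Big|.
$$

We shall show that there are three regimes.
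\begin{itemize}
\item If $\g>1/2$, a deterministic class is stable for all systems satisfying (A$_\g$) if and only if $w<\infty$. The same is true for the smooth systems of [13]. Moreover $E\mathcal L\le C(1+w)$, and linear growth in $w$ is optimal (Theorems 2.5 and 3.1).
\item If $0<\g\le1/2$, the bound $\log N(r)=O(r^{-\theta})$ implies stability under (A$_\g$) when $\theta<2\g/(1-\g)$, and does not when $\theta>2\g/(1-\g)$ (Theorems 2.5 and 3.2).
\item If $\g=0$, the threshold is an integral test (Theorems 2.6 and 3.2). For example, $\log N(e^{-R})=O(R^2\log^pR)$ implies stability for $p=1$ and for no $p>1$.
\end{itemize}
For deterministic classes we also characterize continuity at the initial time (Proposition 2.7 and Theorem 3.1).

The closest earlier result is due to Allan and Cohen [1, Theorem 2.5 and Proposition 2.6]. For $C^3_b$ noise coefficients and any $1/p$-H\"older rough driver, $2\le p<3$, they obtain Lipschitz estimates which are uniform over controls of bounded $p/2$-variation. We treat only Brownian motion and equation (1.1). In this setting their bounded sets of controls have finite width, while our criterion is also necessary, asks for no regularity in time, and needs fewer than two derivatives of the fields. For chaining over the initial points of a single flow, see Kunita [7] and Scheutzow [11].

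\section{Uniform estimates for the controlled flows}

As in [13], embed $M$ in $\mathbb R^n$. The Euclidean and Riemannian distances on $M$ are comparable, and (1.1) becomes
$$
dX=b(X,v)\,ds+\sum_\a v_\a V_\a(X)\,dW^\a .
$$
We extend $b$ to a bounded Lipschitz function and each $V_\a$, $\a\geq1$, to a compactly supported $C^{1,\g}$ field on $\mathbb R^n$. Write $I(h)=\int_0^\cdot h\,dW$. We use two facts about Gaussian processes.

\medskip
(G1) \emph{Concentration} [8]. If $S$ is the supremum of a countable centred Gaussian family with variances at most $\sigma^2$, and $ES<\infty$, then $P(|S-ES|>t)\le2e^{-t^2/(2\sigma^2)}$. Applied to finite subfamilies, this shows that $ES=\infty$ forces $S=\infty$ a.s.

(G2) \emph{The majorizing measure theorem} [12]. A finite set $\F\subset L^2(0,T;\mathbb R^d)$ has subsets $T_i$ with $|T_i|\le2^{2^i}$ such that, with a universal $C$,
$$\max_{u\in\F}\sum_{i\ge0}2^{i/2}\operatorname{dist}(u,T_i)\le C\,E\max_{u\in\F}I(u)_T.$$

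For a continuous path $f$ put
$$
S_k(f;\tau)=\sup\Big\{\sum_{l=1}^k|f(t_l)-f(s_l)|:\ 0\le s_1\le t_1\le\dots\le s_k\le t_k\le\tau\Big\}.
$$

{\bf Lemma 2.1.} Let $h$ be a bounded progressive $\mathbb R^{m\times d}$-valued process, $r>0$, $k\geq1$ and $\lambda\ge\sqrt{k\log(ek)}$. Outside an event of probability at most $e^{-\lambda^2}$, we have $S_k(I(h);\tau)\le C_m r\lambda$ for every $\tau$ with $\|h\|_\tau\le r$.

{\bf Proof:} Each coordinate of $I(h)$ is a time change of a Brownian motion $B$. By scaling, it suffices to bound $S_k(B;1)$. Compare $B$ with its linear interpolation at the points $l/k$. This gives
$$S_k(B;1)\le3k\max_{l\le k}\ \operatorname{osc}_{[(l-1)/k,\,l/k]}B,$$
so $ES_k(B;1)\le C\sqrt{k\log(ek)}$. Also $S_k(B;1)$ is the supremum of the variables $\sum\pm(B_{t_l}-B_{s_l})$ with rational times, whose variances are at most $1$. Now apply (G1). \qed

Fix $\Lambda\ge1$. The constants $C$ below may depend on the system, on $U$ and $T$, and on the constants in the hypotheses. They never depend on $\Lambda$ or on the size of the finite families considered.

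A \emph{ladder} for a finite family $\F$ of progressive processes is a sequence $(\F_i)_{i\ge0}$ of nonempty, nonrandom finite sets of progressive processes, all bounded by $C$, such that
$$
\log|\F_i|\le C\Lambda^22^i,\qquad \F\subset\F_i\ \text{ for all large }i.
$$
The second condition can always be arranged by adding $\F$ to $\F_i$ once $2^i\ge\log|\F|$. For $h\in\F$ define the random variable
$$e_i(h)=\min_{g\in\F_i}\|h-g\|.$$
The nearest $g$ may depend on the whole of $\omega$, as for the sequential covers of Rakhlin, Sridharan and Tewari [10].

Ladders can be composed. If $h=F(h^1,\dots,h^p)$ with $F$ fixed and locally Lipschitz, apply $F$ to all $p$-tuples of level $i$. This gives a ladder with $e_i(h)\le C\sum_le_i(h^l)$. If $F$ is only $\g$-H\"older in its $l$-th argument, Jensen's inequality gives the same bound with $e_i(h^l)^\g$ in place of $e_i(h^l)$.

Set $k_j=\lceil\Lambda2^j/(j+1)\rceil$, and note that
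$$
k_j\log(ek_j)\le Ck_j(j+1+\log\Lambda)\le C\Lambda^22^j.\eqno(2.1)
$$

{\bf Lemma 2.2.} Given a ladder, the following holds outside an event of probability at most $e^{-\Lambda^2}/3$. For all $h\in\F$, $j\ge0$, $g\in\F_j\cup\{0\}$ and $\tau\le T$,
$$
S_{k_j}(I(h-g);\tau)\le C\Lambda\Big(2^{j/2}\|h-g\|_\tau+\sum_{i>j}2^{i/2}e_i(h)+\sqrt T\,2^{j/2}e^{-2^j}\Big).\eqno(2.2)
$$
Here $C$ depends only on the dimension and the constants of the ladder. In particular,
$$
\sup_{s\le T}|I(h)_s|\le C\Lambda\Big(\sqrt T+\sum_i2^{i/2}e_i(h)\Big).\eqno(2.3)
$$

{\bf Proof:} Let $C_0$ bound the processes of the ladder. For each $i$, apply Lemma 2.1 to all differences $g'-g$ with $g'\in\F_{i+1}$ and $g\in\F_i\cup\{0\}$, and to the radii $2C_0\sqrt Te^{-p}$, $p=0,\dots,2^i$. Take $k=\max_{j\le i}k_j$ and $\lambda^2=C'\Lambda^22^i$. If $C'$ is large, this is allowed by (2.1), and the exceptional probabilities add up to at most $e^{-\Lambda^2}/3$. Off these events,
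$$
S_{k_j}(I(g'-g);\tau)\le C\Lambda2^{i/2}\big(\|g'-g\|_\tau+\sqrt Te^{-2^i}\big)\qquad(j\le i,\ \tau\le T).
$$
Now fix $\omega$. Put $g_j=g$. For $i>j$ let $g_i\in\F_i$ be nearest to $h$, with $g_i=h$ for large $i$. Summing the last bound over the finite decomposition $h-g=\sum_{i\ge j}(g_{i+1}-g_i)$ gives (2.2). The case $j=0$, $g=0$ gives (2.3). \qed

The next lemma is the main step. It says that trajectories can be approximated better than controls, by a factor of almost $2^{-j/2}$. We describe a trajectory by the times at which an approximation has to be corrected. A similar device is used in online learning [2].

\medskip
{\bf Lemma 2.3.} Let $\kappa\ge0$, and let $b(x,u)$, $\sigma(x,u)$ be locally Lipschitz functions on a Euclidean space. Consider a finite family of triples $(X,u,\beta)$ of progressive processes, bounded by $C$, with
$$
dX=(b(X,u)+\beta)\,ds+\sigma(X,u)\,dW,
$$
where $\beta=0$ if $\kappa>0$. Suppose that the processes $u$ have a ladder $(\mathcal U_i)$ such that, on an event $\Omega_0$,
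$$
\sum_i2^{(1/2+\kappa)i}e_i(u)\le C\quad\text{for all }u.\eqno(2.4)
$$
Then the processes $X$ have a ladder such that, on $\Omega_0$ minus an event of probability at most $e^{-\Lambda^2}/3$,
$$
e_j(X)\le C\e_j\quad\text{for all }X\text{ and }j,\qquad \e_j=(j+1)^22^{-(1+\kappa)j}.
$$

{\bf Proof:} Let $\mathbb B$ be a closed ball containing the values of all the $X$, and let $\pi$ be the nearest point projection onto it. Replacing $x$ by $\pi x$ in the coefficients, we may assume that they are bounded and Lipschitz for the values of $u$ which occur.

Take a uniform grid of $[0,T]$ with $\lceil Tk_j/\e_j^2\rceil$ cells, and a minimal $\e_j/2$-net of $\mathbb B$. A \emph{code} of level $j$ consists of a process $\bar u\in\mathcal U_j$, grid times $0=s_1<\dots<s_p<T$ with $p\le k_j$, and net points $y_1,\dots,y_p$. Let $Y^l$ solve
$$
dY^l=b(Y^l,\bar u)\,ds+\sigma(Y^l,\bar u)\,dW,\qquad Y^l_{s_l}=y_l,
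$$
and let $Y=Y^l$ from time $s_l$ until the next listed time, or until $T$ if $l=p$. For each code, $Y$ is progressive. Let $\mathcal X_j$ be the set of all the processes $\pi Y$. By (2.1),
$$\log|\mathcal X_j|\le\log|\mathcal U_j|+Ck_j(j+1+\log\Lambda)\le C\Lambda^22^j.$$
Add the processes $X$ at all large levels to obtain a ladder. By composition, the processes $h=\sigma(X,u)$ have a ladder with $e_i(h)\le C(e_i(X)+e_i(u))$. Fix $\omega\in\Omega_0$ at which (2.2) holds for this ladder and the countably many equations above are satisfied.

Put $C_1=\sqrt T+\operatorname{diam}\mathbb B$. We prove by downward induction that $e_j(X)\le C_1\e_j$ for $j\ge j_0$, where $j_0$ is a constant. This is trivial for large $j$. Assume it for all levels above $j$, and let $\bar u\in\mathcal U_j$ be nearest to $u$.

Start with $s_1=0$. Given $s_l$, choose $y_l$ within $\e_j/2$ of $X_{s_l}$. Let $t_l>s_l$ be the first time at which $|X-Y^l|=\e_j$, and let $s_{l+1}$ be the first grid time $\ge t_l$. Stop if $t_l$ does not exist or $s_{l+1}=T$.

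If we stop at some $l\le k_j$, we have a code for which $|X-\pi Y|\le\e_j$ outside at most $k_j$ grid cells. These cells have total length at most $\e_j^2$. Hence $\|X-\pi Y\|\le C_1\e_j$, as required.

Otherwise take the code formed by the first $k_j$ steps, and put $\tau=t_{k_j}$ and $g=\sigma(\pi Y,\bar u)$. For the same reason $\|X-\pi Y\|_\tau\le C_1\e_j$. On each $[s_l,t_l]$ the difference $X-Y^l$ changes by at least $\e_j/2$. By (2.2), the induction hypothesis and (2.4),
\begin{align*}
\frac12k_j\e_j&\le\int_0^\tau\big(|b(X,u)-b(\pi Y,\bar u)|+|\beta|\big)ds+S_{k_j}(I(h-g);\tau)\\
&\le C\,1_{\{\kappa=0\}}+C\Lambda\Big(\sum_{i\ge j}2^{i/2}\big(\e_i+e_i(u)\big)+2^{j/2}e^{-2^j}\Big)\le C\Lambda2^{-\kappa j}.
\end{align*}
But $k_j\e_j\ge(j+1)\Lambda2^{-\kappa j}$. So this case is impossible for $j\ge j_0$, and the induction is complete. For $j<j_0$ the assertion follows from boundedness. \qed

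{\bf Lemma 2.4.} Assume (A$_\g$), and let $\kappa\ge0$ satisfy $\g(1+\kappa)>1/2$. For $v\in\K$ put $u=v$ if $\kappa>0$, and $u=(v_1,\dots,v_d)$ if $\kappa=0$. Suppose that every finite family of these $u$ has a ladder satisfying (2.4) a.s., with common constants. Then $P(\mathcal L>C\Lambda)\le e^{-\Lambda^2}$.

{\bf Proof:} First take finitely many controls and initial points. Apply Lemma 2.3 to their trajectories, putting the whole drift into $\beta$ if $\kappa=0$.

Let $X=X^{x,v}$, $X'=X^{x',v}$ with $x\ne x'$, and $\Delta=X-X'$. Then
$$
d\Delta=B\Delta\,ds+\sum_\a A_\a\Delta\,dW^\a,\qquad A_\a=v_\a\int_0^1DV_\a(X'+t\Delta)\,dt,
$$
where $B$ is a bounded progressive matrix. In particular $\Delta$ never vanishes. By composition, the processes $A=(A_\a)$ have a ladder with $e_i(A)\le C(e_i(u)+\e_i^\g)$. Since $\g(1+\kappa)>1/2$,
$$
\sum_i2^{i/2}e_i(A)\le C.\eqno(2.5)
$$
For $\nu=\Delta/|\Delta|$, It\^o's formula gives
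$$
d\nu=\beta'ds+\sum_\a\big(A_\a\nu-\langle\nu,A_\a\nu\rangle\nu\big)dW^\a,\qquad
d\log|\Delta|=\beta''ds+\sum_\a\langle\nu,A_\a\nu\rangle\,dW^\a,
$$
with $|\beta'|+|\beta''|\le C$. By (2.5), Lemma 2.3 applies to the triples $(\nu,A,\beta')$ with exponent $0$ in place of $\kappa$. It yields $e_i(\nu)\le C(i+1)^22^{-i}$.

Hence the integrands $h=(\langle\nu,A_\a\nu\rangle)_\a$ have a ladder with $\sum_i2^{i/2}e_i(h)\le C$. Now (2.3) gives $\sup_s|\log(|\Delta_s|/|\Delta_0|)|\le C\Lambda$. We have discarded three events, of total probability at most $e^{-\Lambda^2}$.

Finally let the finite sets increase to $\K$ and to a dense subset of $M$. The corresponding suprema increase to $\mathcal L$, by the continuity of each flow. \qed

{\bf Theorem 2.5.} Assume (A$_\g$).

(i) If $\g>1/2$ and $\K$ is a deterministic class with $w<\infty$, then
$$P\big(\mathcal L>C(1+w+\lambda)\big)\le e^{-\lambda^2}\qquad(\lambda\ge0),$$
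where $C$ does not depend on $\K$.

(ii) If $0<\g\le1/2$ and $\K$ is any class with $\log N(r)=O(r^{-\theta})$ for some $0<\theta<2\g/(1-\g)$, then $P(\mathcal L>C(1+\lambda))\le e^{-\lambda^2}$ for $\lambda\ge0$, where $C$ also depends on this entropy bound.

In both cases $\K$ is stable.

{\bf Proof:} (i) Take $\Lambda=1+w+\lambda$ and $p=\lceil\log_2\Lambda^2\rceil$. For a finite family of $u=(v_1,\dots,v_d)$, the sets $\mathcal U_i=T_{i+p}$ from (G2) give a ladder with $\sum_i2^{i/2}e_i(u)\le C2^{-p/2}w\le C$. Apply Lemma 2.4 with $\kappa=0$.

(ii) The assumption on $\theta$ allows us to choose $\kappa$ with
$$0\le\frac1{2\g}-1<\kappa<\frac1\theta-\frac12.$$
Minimal $2^{-i/\theta}$-nets of $\K$ give a ladder satisfying (2.4). Apply Lemma 2.4 with $\Lambda=1+\lambda$. \qed

We turn to the case in which only the Lipschitz continuity of the coefficients is available. Let $H:[1,\infty)\to[1,\infty)$ satisfy

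\medskip
(H) $H(R)/R^2$ is nondecreasing, and $H(2R)\le C_HH(R)$.

\medskip\noindent
The integral below, and the choice of time steps in the proof, are those of Grigor'yan's test for stochastic completeness [6].

\medskip
{\bf Theorem 2.6.} Assume (A$_0$), (H) and $\int_1^\infty R\,dR/H(R)=\infty$. Then every class with $\log N(e^{-R})=O(H(R))$ is stable.

{\bf Proof:} Put
$$R_k=2^k,\quad \delta_k=2^{-R_k},\quad \tau_k=cR_k^2/H(R_k),\quad Q=\lceil C_H\rceil,\quad \eta=1/(4Q),$$
where $c>0$ will be small. Then $\delta_{k+1}=\delta_k^2$, $4\tau_k/Q\le\tau_{k+1}\le\tau_k$ and $\sum\tau_k=\infty$. We consider only large $k$, so that $\delta_{k-1}\le\tau_k/2$. All time intervals are intersected with $[0,T]$.

Let $\mathcal Y_k$ consist of the solutions which start at a time in $\delta_k\mathbb Z$, from a point of a minimal $\delta_k$-net of $M$, with a control in a minimal $\delta_k^2$-net of $\K$. Then $\log|\mathcal Y_k|\le CH(R_k)$. Enumerate as $X^1,X^2,\dots$ the processes $X^{x,v}$ with $v\in\K$ and $x$ in a countable dense set.

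\emph{Step 1.} Let $Y,Y'\in\mathcal Y_k\cup\mathcal Y_{k+1}\cup\{X^1,\dots,X^k\}$ have controls $v,v'$ at distance at most $2\delta_k^2$. Put $\psi=\frac12\log(|Y-Y'|^2+\delta_k^2)$. By It\^o's formula, the drift of $\psi$ and the density of its quadratic variation are bounded by $C(1+|v-v'|^2/\delta_k^2)$. Their integrals over an interval of length $2\tau_k$ are thus at most $C\tau_k$. By the exponential martingale inequality, the oscillation of $\psi$ on such an interval exceeds $\eta\log(1/\delta_k)$ with probability at most $2\exp(-\eta^2H(R_k)/(Cc))$.

There are at most $e^{CH(R_k)}$ choices of a pair and an interval $[p\tau_k,(p+2)\tau_k]$. Fix $c$ small. By the Borel--Cantelli lemma, a.s.\ there is $k_0$ such that for $k\ge k_0$ all these pairs satisfy
$$
|Y_t-Y'_t|\le\delta_k^{-\eta}\big(|Y_s-Y'_s|+\delta_k\big),\qquad s\le t\le s+\tau_k,\eqno(2.6)
$$
whenever both have started by time $s$. We may assume $(3Q+3)\delta_{k_0}^{1/4}\le1$.

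\emph{Step 2.} Let $X=X^p$ and $k\ge k_0$. Suppose that $Y\in\mathcal Y_k$ starts at time $s$ within $3\delta_k$ of $X_s$, with a control within $\delta_k^2$ of that of $X$. We claim that
$$
|X-Y|\le\delta_{k-1}\quad\text{on }[s,s+\tau_k].\eqno(2.7)
$$
For $k\ge p$ this follows from (2.6). Assume the claim for $k+1$. Given $s'\ge s$ in $\delta_{k+1}\mathbb Z$, choose $Y'\in\mathcal Y_{k+1}$ starting at time $s'$ within $\delta_{k+1}$ of $X_{s'}$, with a control within $\delta_{k+1}^2$ of that of $X$. The claim for $X,Y'$ and (2.6) for $Y,Y'$ give
$$
|X_t-Y_t|\le\delta_k^{-\eta}\big(|X_{s'}-Y_{s'}|+3\delta_k\big),\qquad s'\le t\le s'+\tau_{k+1}.
$$
Starting from $s'=s$, each use of this bound advances the grid time by at least $\tau_{k+1}/2$. So $Q$ uses cover $[s,s+\tau_k]$, and there $|X-Y|\le(3Q+3)\delta_k^{3/4}\le\delta_{k-1}$. This proves (2.7) by downward induction.

\emph{Step 3.} Suppose that $X^p$ and $X^{p'}$ have the same control and are within $2\delta_k$ at a time $s\in\delta_k\mathbb Z$. Applying (2.7) with a common $Y$, we see that they stay within $2\delta_{k-1}$ on $[s,s+\tau_k]$. This interval either reaches $T$ or contains a point of $\delta_{k-1}\mathbb Z$ not smaller than $s+\tau_k/2$. From that point we continue with $k-1$.

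Given $k'\ge k_0$, choose $k''$ with $\sum_{k=k'}^{k''}\tau_k\ge2T$. Then an initial distance of at most $2\delta_{k''}$ stays at most $2\delta_{k'-1}$ on $[0,T]$, for every control in $\K$. By density the flows are a.s.\ equicontinuous, and (1.2) follows. \qed

Lemma 2.3 also gives continuity at the initial time.

\medskip
{\bf Proposition 2.7.} Assume (A$_0$). If $\K$ is deterministic and $w_\delta\to0$ as $\delta\downarrow0$, then
$$
\lim_{\delta\downarrow0}E\Big[\sup_{v\in\K}\sup_{x\in M}\sup_{s\le\delta}d^2(X_s^{x,v},x)\Big]=0.\eqno(2.8)
$$

{\bf Proof:} Shrinking $T$, we may assume $w\le1$. For finitely many trajectories, (G2) and Lemma 2.3 with $\kappa=0$ give $e_i(X)\le C\e_i$. Restrict this ladder to $[0,\delta]$, and compose it with the sets given by (G2) for the restricted controls. Apply (2.3) on $[0,\delta]$ to $h=(v_\a V_\a(X))_\a$. With probability at least $1-e^{-\Lambda^2}$, all the trajectories satisfy
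$$
\sup_{s\le\delta}|X_s-X_0|\le C\Lambda\Big(\sqrt\delta+w_\delta+\sum_i2^{i/2}\min(\e_i,\sqrt\delta)\Big).
$$
The bound extends to all $v$ and $x$ as in Lemma 2.4, and it tends to $0$ with $\delta$. Since $\Lambda$ is arbitrary and $M$ is bounded, (2.8) follows. \qed

\section{The lower bounds and the counterexamples on the circle and the torus}

The conditions on the Gaussian width are necessary even for analytic fields. The following is a quantitative form of the degeneracy discussed in [1, 4].

\medskip
{\bf Theorem 3.1.} Let $\K$ be a deterministic class and $M=\mathbb R/2\pi\mathbb Z$.

(i) For some $\a\geq1$, the system whose only nonzero field is $V_\a=\sin x\,\partial_x$ has $E\mathcal L\ge w/d$. If $w=\infty$, then $\K$ is not stable for it.

(ii) If $w_\delta\not\to0$, then (2.8) fails for a system whose only nonzero field is $V_\a=\partial_x$, for some $\a\ge1$.

{\bf Proof:} Write $Z^v_s=\int_0^sv_\a\,dW^\a$.

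(i) Choose $\a$ with $E\sup_v|Z_T^v|\ge w/d$. The point $0$ is fixed, and for $0<x<\pi$
$$\tan(X_T^{x,v}/2)=e^{Z_T^v}\tan(x/2).$$
Letting $x\to0$ gives $\mathcal L\ge\sup_v|Z_T^v|$. If $w=\infty$, then (G1) and symmetry give $\sup_vZ_T^v=\infty$ with probability at least $1/2$. On this event $\sup_vd(X_T^{x,v},X_T^{0,v})=\pi$ for every $x\in(0,\pi)$.

(ii) For some $\a$ and $c>0$ we have $E\sup_v|Z_\delta^v|\ge2c$ along a sequence $\delta\to0$. The variances are $O(\delta)$. By (G1), $\sup_v|Z^v_\delta|>c$ with probability tending to one. On this event some continuous path $X^{x,v}=x+Z^v$ reaches the distance $\min(c,\pi)$ from $x$ by time $\delta$. \qed

For rougher fields, classes of finite width can be unstable. Davie [3] showed that Brownian increments can be exploited by an irregular vector field chosen after the path is known. In the following examples the fields are fixed in advance, and only the control is chosen afterwards.

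\medskip
{\bf Theorem 3.2.} Let $M=(\mathbb R/2\pi\mathbb Z)^2$, $d=2$, $V_0=0$, $T>0$ and
$$U=\{(0,0,0),(0,1,0),(0,0,1)\}.$$

(i) For $0<\g\le1/2$ there are fields satisfying (A$_\g$) and an unstable deterministic class with
$$\log N(r)=O\big(r^{-2\g/(1-\g)}\log^4(1/r)\big).$$

(ii) If $H$ satisfies (H) and $\int_1^\infty R\,dR/H(R)<\infty$, there are fields satisfying (A$_0$) and an unstable deterministic class with $\log N(e^{-R})=O(H(R))$.

\medskip
Both parts come from one construction, which we study in three lemmas. Take numbers $1\ge\lambda_j\downarrow0$ with $\lambda_{j+1}\ge\lambda_j/2>0$, and positive integers $m_j$, such that
$$
\sum_j\Big(\frac1{\lambda_j^2m_j}+m_j4^{-j}\Big)<\infty.\eqno(3.1)
$$
Fix $\chi\in C_c^\infty((1/2,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[2/3,4/3]$. In coordinates $(x,y)$ with $-\pi<y\le\pi$, set
$$
q(x,y)=\sum_{i\ge1}\lambda_i\chi(2^iy)\sin(2^ix),\qquad V_1=\partial_x,\qquad V_2=yq(x,y)\,\partial_y.
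$$
The circle $\{y=0\}$ and the strip $\{0<y<1\}$ are invariant.

\medskip
{\bf Lemma 3.3.} These fields satisfy (A$_0$), and they satisfy (A$_\g$) if $\lambda_j=2^{-\g j}$. The functions $q$ and $y\partial_yq$ are bounded. There is $c_0>0$ such that, for a standard normal variable $G$,
$$
E|q(x+2^{-j}G,y)-q(x,y)|\ge3c_0\lambda_j\qquad(j\ge3,\ \ 1/2\le2^jy\le4).\eqno(3.2)
$$

{\bf Proof:} At most two terms of $q$ are nonzero at any point, which gives the boundedness. Put $a=yq$. Where $y$ is comparable to $2^{-j}$, we have $|D^ka|\le C\lambda_j2^{(k-1)j}$ for $k=0,1,2$. Thus $a$ is $C^1$, with $a$ and $Da$ vanishing for $y\le0$. Also $D(a\partial_ya)$ is bounded, so $\nabla_{V_2}V_2$ is Lipschitz.

If $\lambda_j=2^{-\g j}$, then $|Da|\le Cy^\g$ and $|D^2a|\le Cy^{\g-1}$ for $y>0$. For two points at a small distance $r$, use the first bound if one of them has $y\le2r$, and the second otherwise. This shows that $Da$ is $\g$-H\"older.

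For $y$ as in (3.2), the function $t\mapsto q(x+2^{-j}t,y)-q(x,y)$ is a trigonometric polynomial with frequencies in $\{0,\frac14,\frac12,1,2\}$. Some $i\le j+1$ has $\chi(2^iy)=1$, so one nonzero frequency has amplitude at least $\lambda_j/2$. The norm of the polynomial in $L^1(0,8\pi)$ is therefore at least a constant times $\lambda_j$. The Gaussian density is bounded below on $[0,8\pi]$, and (3.2) follows. \qed

We now define the class. Put $\tau_j=(c_0^2\lambda_j^2m_j)^{-1}$. \emph{Stage} $j$ is a time interval made of $m_j$ rounds. Each round has two parts:
\begin{itemize}
\item an interval of length $4^{-j}$ on which $v=(0,\beta,0)$, where $\beta\in\{0,1\}$ is the \emph{bit} of the round;
\item an interval of length $\tau_j/m_j$ on which $v=(0,0,1)$.
\end{itemize}
We use the stages $j\ge j_0$, with $j_0\ge3$ large. Stage $j+1$ comes immediately before stage $j$, and the stages accumulate at time $0$. By (3.1) they fit into $[0,T]$. After stage $j_0$ we put $v=0$. Let $\K$ consist of the controls with finitely many nonzero bits.

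By It\^o's formula, a round acts by the flow of $V_1$ for the time $\beta\Delta W^1$, followed by the flow of $V_2$ for the time $\Delta W^2$. Here the increments are taken over the respective parts. This holds a.s.\ for all $v\in\K$ at once, so we may select the bits after seeing $W$. For given bits, the first coordinate does not depend on the second, and the evolution of the second preserves order.

\medskip
{\bf Lemma 3.4.} Let $j$ be large, and start stage $j$ at $(x,2^{-j})$. The bits of this stage can be chosen, as measurable functions of $x$ and the Brownian increments in the stage, so that the stage ends with $y\ge2^{-j+1}$ with probability at least $1-C\tau_j$.

{\bf Proof:} Put $t=\tau_j/m_j$, and consider a round starting at $(x,y)$ with $0<y<1$. Its increments are $\Delta W^1=2^{-j}G$ and $\Delta W^2=g$, where $G$ and $g$ are independent centred normal variables with variances $1$ and $t$. Let $\xi_\beta$ be the change of $\log y$ when the bit is $\beta$. Along the flow of $V_2$, the first two derivatives of $\log y$ are $q$ and $qy\partial_yq$, which are bounded. Hence
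$$
|\xi_\beta|\le C|g|,\qquad|\xi_\beta-q(x+\beta2^{-j}G,y)\,g|\le Cg^2.
$$
Choose the bit with the larger $\xi_\beta$. From $2\max(a,b)=a+b+|a-b|$, $E|g|\ge\frac23\sqrt t$ and (3.2), we get
$$
E\max(\xi_0,\xi_1)\ge c_0\lambda_j\sqrt t\;1_{\{1/2\le2^jy\le4\}}-Ct,\qquad E\big[\max(\xi_0,\xi_1)^2\big]\le Ct.
$$
Let $y_i$ be the second coordinate after $i$ rounds. The Doob decomposition gives
$$
\log(2^jy_i)=\mathsf M_i+\mathsf A_i-Cit,\qquad \mathsf M_0=\mathsf A_0=0.
$$
Here $\mathsf M$ is a martingale with $E\mathsf M_{m_j}^2\le C\tau_j$. The sequence $\mathsf A$ is nondecreasing, and $\mathsf A_{i+1}-\mathsf A_i\ge c_0\lambda_j\sqrt t=1/m_j$ whenever $1/2\le2^jy_i\le4$.

For large $j$ we have $Cm_jt\le1/10$. By Doob's inequality, $\max_i|\mathsf M_i|\le1/10$ outside an event of probability at most $C\tau_j$. Off this event, $2^jy_i\ge e^{-1/5}>1/2$ for all $i$. If $2^jy_i\le4$ for all $i$, then $\mathsf A_{m_j}\ge1$. If not, then $\mathsf A_{m_j}\ge\log4-1/10>1$. In both cases $\log(2^jy_{m_j})\ge4/5>\log2$. \qed

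{\bf Lemma 3.5.} If $j_0$ is large, then for every $J\ge j_0$
$$
P\Big(\sup_{v\in\K}d\big(X_T^{(0,2^{-J+1}),v},X_T^{(0,0),v}\big)\ge2^{-j_0}\Big)\ge\frac12.
$$
In particular $\K$ is not stable.

{\bf Proof:} Start at $(0,2^{-J+1})$, and take all bits zero in the stages $j>J$. During these stages the point follows the flow of $V_2$ for a centred Gaussian time of variance $\sum_{j>J}\tau_j$. Since $q$ is bounded, it enters stage $J$ with $y\ge2^{-J}$, except with probability at most $C\sum_{j>J}\tau_j$.

In the stages $j=J,J-1,\dots,j_0$, choose the bits by Lemma 3.4, using the current first coordinate. That coordinate is independent of the increments in the stage. By order preservation, a point entering stage $j$ with $y\ge2^{-j}$ leaves it with $y\ge2^{-j+1}$, except with probability at most $C\tau_j$.

Choose $j_0$ so that $C\sum_{j\ge j_0}\tau_j\le1/2$. With probability at least $1/2$, the selected control then ends with $2^{-j_0}\le y<1$. The trajectory from $(0,0)$ stays on $\{y=0\}$. \qed

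{\bf The proof of Theorem 3.2.} It remains to choose the parameters and count. Setting the bits of all stages $j>J$ to zero moves a control by at most $r_J$, where $r_J^2=\sum_{j>J}m_j4^{-j}$. Therefore
$$
\log N(r_J)\le\sum_{j\le J}m_j.\eqno(3.3)
$$

(i) Take $\lambda_j=2^{-\g j}$ and $m_j=\lceil j^24^{\g j}\rceil$. Then (3.1) holds, and $r_J\le CJ2^{-(1-\g)J}$. Given a small $r$, let $J$ be the least integer for which this bound is at most $r$. Then $J\le C\log(1/r)$ and $2^{(1-\g)J}\le CJ/r$. By (3.3),
$$
\log N(r)\le CJ^24^{\g J}\le CJ^2(J/r)^{2\g/(1-\g)}.
$$
Since $2\g/(1-\g)\le2$, this is the stated bound.

(ii) Take $m_j=\lceil H(j)/j\rceil$. Then $\sum1/m_j<\infty$, so there are $1\ge\mu_j\downarrow0$ with $\sum1/(\mu_j^2m_j)<\infty$. Put $\lambda_1=\mu_1$ and $\lambda_{j+1}=\max(\mu_{j+1},\lambda_j/2)$. By (H), $m_j$ grows at most polynomially. Hence (3.1) holds, and $r_J\le e^{-J/2}$ for large $J$. Since $H(j)/j$ is nondecreasing, (3.3) gives $\log N(r_J)\le2H(J)$. Taking $J=\lceil2R\rceil$ and using (H), we obtain $\log N(e^{-R})=O(H(R))$.

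In both cases Lemmas 3.3 and 3.5 finish the proof. \qed

{\bf Remark 3.6.} For $\g<1/2$ the class in Theorem 3.2(i) has $\int_0^1\sqrt{\log N(r)}\,dr<\infty$, so it has finite width by Dudley's bound [12]. Thus the number $1/2$ in Theorem 2.5(i) cannot be lowered. We have not decided whether finite width suffices at $\g=1/2$, or whether the bound $\log N(r)=O(r^{-2\g/(1-\g)})$ suffices for $0<\g\le1/2$.

\end{document}
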